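# An elementary proof of the weak-coupling entropic uncertainty relations for scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery do the entropic uncertainty relations for scrambling require? Yunger Halpern, Bartolotta, and Pollack derived them from three general uncertainty theorems, which rest on interpolation and on entropy duality. This paper replaces those theorems with two elementary estimates. The setting is the original one: a finite-dimensional system, a local operator $W$, and a perturbatively coupled detector. The proof yields the original bound, its expansion in the quasiprobability behind the out-of-time-ordered correlator, and its smoothed version. It also removes the constraint on the Rényi orders and gives an explicit range of couplings. Two examples show that the unexpanded inequality can fail if either locality or weak coupling is dropped.

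---

Why must the outcomes of a scrambling experiment be uncertain? Take local operators $V$ and $W$ of a many-body system. Measure $V$ weakly and then $W(t)$ strongly, or perform the measurements in the opposite order. The main theorem of Yunger Halpern, Bartolotta, and Pollack [1, Theorem 1] bounds the sum of the two protocols' entropies from below. The bound, $f$, contains the quasiprobability behind the out-of-time-ordered correlator (OTOC).

The derivation in [1] treats this inequality as a tradeoff between incompatible measurements. I show that, for local $W$ and weak coupling, no tradeoff is needed. Detector noise puts a floor under each entropy separately, and the two floors together already exceed $f$ (Theorem 1). The proof uses no uncertainty relation as an input.

Section I reviews earlier proofs, and Sec. II explains the idea. Section III states and analyzes the theorem, which is proved in App. A. Section IV treats the spin chain of [1]. Section V extends the argument, with a second-order error, to nondegenerate $W$.

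## I. Background

### A. Entropic uncertainty relations

Let $\{M_x\}$ and $\{N_y\}$ be positive operator-valued measures (POVMs). Their outcomes' Rényi entropies obey

$$
H_\alpha(M)+H_\beta(N)\ \ge\ -\log\max_{x,y}\big\|M_x^{1/2}N_y^{1/2}\big\|^2,
\qquad \tfrac1\alpha+\tfrac1\beta=2. \tag{1}
$$

Maassen and Uffink treated orthonormal bases [2]. Krishna and Parthasarathy treated POVMs at $\alpha=\beta=1$ [3], and Rastegin treated the other orders [4]. These POVM proofs use Riesz–Thorin interpolation and Naimark dilation. A second route, through duality and data processing, covers the von Neumann entropies and the smooth min and max entropies [5, 6].

Reference [1] imports the results of [3–5], relaxes the operator norm to a trace, and expands the trace. Monroe *et al.* follow the same route for a related weak-value inequality [7]. I know of no other derivation of the scrambling relations.

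A much easier fact is that one POVM's entropy is at least $-\log\max_x\|M_x\|$ [3, 4, 8]. Rastegin [4] and Baek and Son [9] observed that sums of single-measurement bounds can beat (1). Step 1 of App. A reproves this known fact. The new point is that it suffices for the theorem of [1].

### B. Out-of-time-ordered correlators

Let $W(t)=U^\dagger WU$, where $U$ is the time-evolution unitary. Write the spectral decompositions as $V=\sum_v v\,\Pi^V_v$ and $W(t)=\sum_w w\,\Pi_w$. Inserting them into the OTOC $\langle W^\dagger(t)V^\dagger W(t)V\rangle$ expresses it as an average over a quasiprobability [10]. Only that quasiprobability's value on the identity is needed here:

$$
\tilde{\mathscr A}_{\mathbb 1}(v_1,w_1,v_2,w_2)=\operatorname{Tr}\big(\Pi_{w_2}\Pi^V_{v_2}\Pi_{w_1}\Pi^V_{v_1}\big). \tag{2}
$$

## II. Intuitive construction of the proof

Switch the coupling off, and let $p$ be the probability of the detector's likeliest reading. No outcome of either protocol has a probability above $p$. The entropies therefore sum to at least $-\log p^2$.

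At zero coupling, the bound of [1] equals $-\log(p^2r)$, where $r$ is the greatest degeneracy of $W$. A local operator has $r\ge2$. So the inequality holds with at least one bit to spare, and a weak coupling cannot use up a whole bit.

The authors of [1] noticed that their leading term reflects detector randomness, and that the degeneracy opens a gap in their numerics. Here, that gap supplies the proof.

## III. Formalization of the uncertainty relations

### A. Setup

The Hilbert space is finite-dimensional. Only the spectral projectors of $V$ and $W(t)$ enter, so each operator may be Hermitian or unitary. Define

$$
r_w:=\operatorname{Tr}\Pi_w,\qquad r:=\max_w r_w .
$$

A local $W$ acts as the identity on some tensor factor of dimension at least two. Hence $r\ge2$, at all times. Logarithms are base 2. The operator norm is $\|\cdot\|$, and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

### B. Measurements

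The measurements are those of [1]. The uncoupled detector yields a discrete outcome $j$ with probability $p_j$. The weak measurement of $\Pi^V_v$ has the Kraus operators

$$
K^v_j=\sqrt{p_j}\,\mathbb 1+g_j\Pi^V_v,\qquad g_j\in\mathbb C,\qquad \sum_j (K^v_j)^\dagger K^v_j=\mathbb 1 .
$$

Define

$$
p:=\max_j p_j,\qquad \eta:=\max_j |g_j|/\sqrt p .
$$

The perturbative parameters in [1] are the ratios $|g_j|/\sqrt{p_j}$. If these are small, so is $\eta$.

Fix eigenvalues $v_1$ and $v_2$. The forward protocol has the Kraus operators $\Pi_wK^{v_1}_j$, and the reverse protocol has $(K^{v_2}_j)^\dagger\Pi_w$. On a state $\rho$, they produce the distributions

$$
P(j,w)=\operatorname{Tr}\big[\Pi_wK^{v_1}_j\rho\,(K^{v_1}_j)^\dagger\big],\qquad
Q(j,w)=\operatorname{Tr}\big[(K^{v_2}_j)^\dagger\Pi_w\rho\,\Pi_wK^{v_2}_j\big]. \tag{3}
$$

$Q$ is normalized because each $K^v_j$ commutes with its adjoint.

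### C. Entropies

The Rényi entropy is $H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha$, with $\alpha=1$ and $\alpha=\infty$ defined by limits. In the notation of [1],

$$
H_\alpha(P)=H_\alpha\big(VW(t)\big)_\rho,\qquad H_\beta(Q)=H_\beta\big(W(t)V\big)_\rho,\qquad H_1=H_{\rm vN}.
$$

For smoothing [5], regard a distribution as a diagonal state $\sigma$, and fix $\varepsilon\in[0,1)$. Consider the operators $\tau\ge0$ with $\operatorname{Tr}\tau\le1$ and $\|\sqrt\tau\sqrt\sigma\|_1^2\ge1-\varepsilon^2$, where $\|\cdot\|_1$ is the trace norm. Over this set, $H^\varepsilon_{\min}(\sigma)$ is the supremum of $-\log\|\tau\|$, and $H^\varepsilon_{\max}(\sigma)$ is the infimum of $2\log\operatorname{Tr}\sqrt\tau$.

### D. Entropic uncertainty relations for scrambling

Before Taylor expansion, the bound of [1] is

$$
f(v_1,v_2):=\min_{j_1,j_2,w_1,w_2}\{-\log T\},\qquad
T(j_1,j_2,w_1,w_2):=\big\|\Pi_{w_1}K^{v_1}_{j_1}(K^{v_2}_{j_2})^\dagger\Pi_{w_2}\big\|_2^2 . \tag{4}
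$$

**Theorem 1.** *Let $W$ be local or, more generally, let $r\ge2$. Let the coupling be weak enough that*

$$
\eta\le\frac{r^{1/4}-1}{r^{1/4}+1}. \tag{5}
$$

*For every state $\rho$, time $t$, pair $(v_1,v_2)$, and orders $\alpha,\beta\in(0,\infty]$,*

$$
H_\alpha(P)+H_\beta(Q)\ \ge\ -\log\big[p^2(1+\eta)^4\big]\ \ge\ f(v_1,v_2). \tag{6}
$$

*The same holds with $H^\varepsilon_{\min}(P)+H^\varepsilon_{\max}(Q)$ on the left. As $\eta\to0$ at fixed $\{p_j\}$,*

$$
\begin{aligned}
f(v_1,v_2)=\min_{j_1,j_2,w}\Big\{&C_0+\operatorname{Re}(g_{j_1})\,C_1+\operatorname{Re}(g_{j_2})\,C_1'
+\operatorname{Re}\big[g_{j_1}g_{j_2}\tilde{\mathscr A}_{\mathbb 1}(v_1,w,v_2,w)\big]C_2\\
&+|g_{j_1}|^2\tilde{\mathscr A}_{\mathbb 1}(v_1,w,v_1,w)\,C_2'
+|g_{j_2}|^2\tilde{\mathscr A}_{\mathbb 1}(v_2,w,v_2,w)\,C_2''+R+O(g^3)\Big\}.
\end{aligned} \tag{7}
$$

*The minimum runs over outcomes with $p_{j_1}p_{j_2}>0$. The real coefficients $C$ and the second-order term $R$ are given in Eq. (A5). They depend on the system only through degeneracies and classical probabilities.*

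The cases $\alpha=\beta=1$ and $1/\alpha+1/\beta=2$ are the two relations of [1, Theorem 1].

The proof of (6) consists of two estimates. Every probability in (3) is at most $p(1+\eta)^2$, and one value of $T$ is at least $rp^2(1-\eta)^4$. Condition (5) says exactly that $(1+\eta)^4\le r(1-\eta)^4$.

### E. Analysis

**Hypotheses:** Locality and perturbative coupling are standing assumptions of [1]. Condition (5) makes the second one quantitative. It holds for every local $W$ if $\eta\le1/12$. For a one-site Pauli operator on eight qubits, $\eta\le0.54$ suffices. Appendix C shows that neither assumption can simply be deleted.

**Form of the bound:** The linear coefficients printed in [1] repeat a factor of $\operatorname{Re}g$, and the prefactors of the classical second-order terms differ from those in (A5). The proof covers the printed version too. Let $\tilde f=\min\{C_0+E\}$, where $E$ is any correction that vanishes with $g$. As $\eta\to0$, one has $\tilde f\le-\log p^2-\log r+o(1)$, while the middle of (6) tends to $-\log p^2$. So $\tilde f$ is a valid bound at all sufficiently weak couplings. This includes every truncation of (7).

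**Order of the reverse protocol:** For Kraus operators $A$ and $B$, polar decomposition shows that the norm in (1) equals $\|AB^\dagger\|$. Appendix A of [1] uses $\|AB\|$. That argument therefore applies to a second protocol with the Kraus operators $\Pi_wK^{v_2}_j$, rather than the stated $(K^{v_2}_j)^\dagger\Pi_w$. The proof of Theorem 1 bounds probabilities only through the Kraus operators' norms, so it covers both orderings.

**Simple limits:** At $g=0$, a uniform detector and an eigenstate of $W(t)$ saturate the first inequality in (6).

If $v_1=v_2=v$, the bound $f$ requires neither hypothesis. Both probabilities in (3) are then at most

$$
\|\Pi_wK^v_j\|^2=\|\Pi_wK^v_j(K^v_j)^\dagger\Pi_w\|\le\sqrt{T(j,j,w,w)} .
$$

By (A1), each entropy is at least $f/2$.

## IV. Spin-chain example

Reference [1] simulates $N$ qubits with $V=\sigma^z_1$ and $W=\sigma^z_N$, so $r=2^{N-1}$. Its detector has

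$$
K^v_x=\sqrt{p_x}\,\exp\big[-i\tilde g(x-x_0)\Pi^V_v\big].
$$

Each Kraus operator is $\sqrt{p_x}$ times a unitary, so $P,Q\le p$. Set $j_1$ and $j_2$ to the likeliest reading. Then $\sum_{w_1}T=p^2r$, and one of the two terms is at least $p^2r/2$. By (A1), for every $\tilde g$,

$$
H_\alpha(P)+H_\beta(Q)\ \ge\ -2\log p\ \ge\ f(v_1,v_2)+N-2 .
$$

The main simulations use $N=8$ and $p\approx0.01/\sqrt\pi$. The floor $-2\log p$ is about $14.9$ bits, whereas the leading term of $f$ is about $7.9$ bits.

## V. Extension to nondegenerate operators

A nondegenerate $W$ is not local, and the spare bit disappears. The relation survives through first order in the coupling.

**Theorem 2.** *Let $r=1$. As $\eta\to0$,*

$$
H_\alpha(P)+H_\beta(Q)\ge f(v_1,v_2)-O(\eta^2),
$$

*uniformly in $\rho$, $t$, $v_1$, $v_2$, and $\alpha,\beta\in(0,\infty]$. The error cannot be improved to $o(\eta^2)$, even for $(\alpha,\beta)=(\infty,1/2)$.*

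Appendix B contains the proof.

## VI. Discussion

For local $W$ and weak coupling, the uncertainty relations for scrambling follow from detector noise and degeneracy. The bound $f$ depends on scrambling through Eq. (7). But in this regime, (6) places a time-independent number between $f$ and the entropy sum. It would be interesting to find a bound that exceeds this floor and still tracks the OTOC quasiprobability.

The method does not reprove the general relation (1). Nor does it give the separate weak-value result [1, Theorem 2], whose zero-coupling limit contains the Maassen–Uffink relation.

## Appendix A: Proof of Theorem 1

**Step 1: Every outcome is unlikely.** For any distribution $P$, the number

$$
2^{-H_\alpha(P)}=\Big[\sum_xP(x)\,P(x)^{\alpha-1}\Big]^{1/(\alpha-1)}
$$

is a weighted power mean of the nonzero values $P(x)$. (It is their weighted geometric mean at $\alpha=1$ and their maximum at $\alpha=\infty$.) A mean cannot exceed the maximum, so

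$$
H_\alpha(P)\ge H_\infty(P)=-\log\max_xP(x). \tag{A1}
$$

A Kraus operator $A$ occurs with probability $\operatorname{Tr}(A\rho A^\dagger)\le\|A\|^2$. Each Kraus operator of either protocol has a norm of at most $\sqrt{p_j}+|g_j|\le\sqrt p\,(1+\eta)$. Hence

$$
H_\alpha(P)+H_\beta(Q)\ \ge\ H_\infty(P)+H_\infty(Q)\ \ge\ -\log\big[p^2(1+\eta)^4\big]. \tag{A2}
$$

**Step 2: One trace is large.** Choose $j$ with $p_j=p$ and $w$ with $r_w=r$. Set $z=g_j/\sqrt p$, so that $|z|\le\eta<1$. The operator

$$
D:=K^{v_1}_j(K^{v_2}_j)^\dagger=p\,(\mathbb 1+z\Pi^V_{v_1})(\mathbb 1+z^*\Pi^V_{v_2})
$$

is diagonal in an orthonormal eigenbasis of $V$. Each eigenvalue is $p$ times one of $1$, $1+z$, $1+z^*$, and $|1+z|^2$. Each therefore has a real part of at least $p(1-\eta)^2$, and so does $\langle e|D|e\rangle$ for every unit vector $|e\rangle$.

Let $|e_1\rangle,\dots,|e_r\rangle$ be an orthonormal basis for the range of $\Pi_w$. Keeping only the diagonal terms gives

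$$
2^{-f}\ \ge\ T(j,j,w,w)=\sum_{a,b=1}^r|\langle e_a|D|e_b\rangle|^2\ \ge\ rp^2(1-\eta)^4. \tag{A3}
$$

By (5), the right-hand side is at least $p^2(1+\eta)^4$. Together with (A2), this proves (6).

**Smoothing.** The operator $\tau=(1-\varepsilon^2)P$ is admissible for $P$, so

$$
H^\varepsilon_{\min}(P)\ge H_\infty(P)-\log(1-\varepsilon^2).
$$

Every $\tau$ admissible for $Q$ obeys $1-\varepsilon^2\le\|\sqrt\tau\sqrt Q\|_1^2\le\|Q\|(\operatorname{Tr}\sqrt\tau)^2$. This yields a standard comparison (cf. [5]):

$$
H^\varepsilon_{\max}(Q)\ge H_\infty(Q)+\log(1-\varepsilon^2).
$$

The $\varepsilon$ terms cancel in the sum, and (A2) applies.

**Expansion of $f$.** It remains to rewrite (4) as (7). If $w_1\ne w_2$ or $p_{j_1}p_{j_2}=0$, the $g$-independent part of the operator in (4) vanishes. Then $T=O(\eta^2)$, uniformly in the outcomes. By (A3), such outcomes do not achieve the minimum when $\eta$ is small.

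For the other outcomes, write $w=w_1=w_2$ and define

$$
z_\ell=\frac{g_{j_\ell}}{\sqrt{p_{j_\ell}}},\qquad
q_\ell=\frac{\operatorname{Tr}(\Pi^V_{v_\ell}\Pi_w)}{r_w},\qquad
s=q_1\operatorname{Re}z_1+q_2\operatorname{Re}z_2,\qquad
\mathscr A_{\ell m}=\tilde{\mathscr A}_{\mathbb 1}(v_\ell,w,v_m,w).
$$

Here $q_\ell$ is the classical probability $p(v_\ell|w)$ of [1]. One has $K^{v_1}_{j_1}(K^{v_2}_{j_2})^\dagger=\sqrt{p_{j_1}p_{j_2}}\,(\mathbb 1+X)$, where

$$
X=z_1\Pi^V_{v_1}+z_2^*\Pi^V_{v_2}+\delta_{v_1v_2}z_1z_2^*\Pi^V_{v_1}.
$$

Therefore,

$$
\begin{aligned}
\frac{T}{p_{j_1}p_{j_2}r_w}
&=1+\frac{2\operatorname{Re}\operatorname{Tr}(\Pi_wX)+\operatorname{Tr}(\Pi_wX^\dagger\Pi_wX)}{r_w}\\
&=1+2s+2\delta_{v_1v_2}q_1\operatorname{Re}(z_1z_2^*)
+\frac{2\operatorname{Re}(z_1z_2\mathscr A_{12})+|z_1|^2\mathscr A_{11}+|z_2|^2\mathscr A_{22}}{r_w}+O(g^3).
\end{aligned} \tag{A4}
$$

Applying $\ln(1+u)=u-u^2/2+O(u^3)$ gives (7), with

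$$
\begin{gathered}
C_0=-\log(p_{j_1}p_{j_2}r_w),\qquad
C_1=\frac{-2q_1}{\sqrt{p_{j_1}}\,\ln2},\qquad
C_1'=\frac{-2q_2}{\sqrt{p_{j_2}}\,\ln2},\\
C_2=\frac{-2}{r_w\sqrt{p_{j_1}p_{j_2}}\,\ln2},\qquad
C_2'=\frac{-1}{r_wp_{j_1}\ln2},\qquad
C_2''=\frac{-1}{r_wp_{j_2}\ln2},\\
R=\frac{2}{\ln2}\Big[s^2-\delta_{v_1v_2}q_1\operatorname{Re}(z_1z_2^*)\Big].
\end{gathered} \tag{A5}
$$

This completes the proof. ∎

## Appendix B: Proof of Theorem 2

By (A1), it suffices to show that

$$
P(j_1,w_1)\,Q(j_2,w_2)\le[1+O(\eta^2)]\,2^{-f}
$$

for all outcomes. Inequality (A3) requires only $\eta<1$, so $2^{-f}\ge p^2(1-\eta)^4$. Write $\Pi_w=|w\rangle\langle w|$. All implied constants below are absolute.

If $w_1\ne w_2$, the product equals

$$
p_{j_1}p_{j_2}\langle w_1|\rho|w_1\rangle\langle w_2|\rho|w_2\rangle+O(p^2\eta)\ \le\ p^2\big[\tfrac14+O(\eta)\big].
$$

This lies below $2^{-f}$ when $\eta$ is small.

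If $w_1=w_2=w$, set $|u_\ell\rangle=(K^{v_\ell}_{j_\ell})^\dagger|w\rangle$. By (3), the product is at most $\|u_1\|^2\|u_2\|^2$. By (4), $T=|\langle u_1|u_2\rangle|^2$. Each $|u_\ell\rangle$ has a norm of at most $2\sqrt p$, and its component orthogonal to $|w\rangle$ has a norm of at most $\sqrt p\,\eta$. So $\|u_1\|^2\|u_2\|^2$ and $T$ both equal

$$
|\langle w|u_1\rangle|^2\,|\langle w|u_2\rangle|^2+O(p^2\eta^2).
$$

The product is therefore at most $2^{-f}+O(p^2\eta^2)$, as required.

The first example in App. C shows that the order of the error is optimal. ∎

## Appendix C: Examples outside the hypotheses of Theorem 1

Both examples use the protocols (3), with $v_1=1$ and $v_2=-1$.

**Nondegenerate $W$:** Take one qubit, with $V=\sigma^z$, $W(t)=\sigma^x$, and $\rho=|x+\rangle\langle x+|$. Let the detector have one outcome, with $g=e^{i\theta}-1$ and $0<\theta\le\pi/4$. Then $\eta=2\sin(\theta/2)$.

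Since $K^{+}(K^{-})^\dagger=e^{i\theta\sigma^z}$, the bound is $f=-\log\cos^2\theta$. The distribution $Q$ is deterministic, and $P=\big(\cos^2\frac\theta2,\ \sin^2\frac\theta2\big)$. Hence

$$
H_\infty(P)+H_{1/2}(Q)=-\log\cos^2\tfrac\theta2\ <\ f .
$$

The deficit is $3\theta^2/(4\ln2)+O(\theta^4)$.

**Strong coupling:** Take two qubits, with $V=\sigma^z_1$, $W=\sigma^x_2$, and $U$ the swap. Then $W(t)=\sigma^x_1$ and $r=2$. Let $p_j=1/16$ and $g_j=\delta_{j1}-1/4$ for $j=1,\dots,16$, so that $\eta=3$. The Kraus operators

$$
K^\pm_j=\delta_{j1}\Pi^V_\pm+\tfrac14\Pi^V_\mp
$$

satisfy the completeness condition. Every product $K^+_{j_1}(K^-_{j_2})^\dagger$ has a norm of at most $1/4$. So $T\le2/16$, and $f\ge3$.

Prepare a state with $V=+1$. Then $P(1,\pm1)=1/2$, and $Q(1,\pm1)=\frac14\big(1+\frac1{16}\big)>\frac14$. Hence

$$
H_{1/2}(P)+H_\infty(Q)<1+2\le f .
$$
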